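\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\R}{\mathcal R}
\newcommand{\ab}{\bar\alpha}
\newcommand{\Eo}{\mathbf E_{\Omega}}
\newcommand{\Ec}{\mathbf E_{\rm cube}}
\DeclareMathOperator{\tr}{tr}

\title{Spherical Designs Raise the Saturation Order of\\ Kernel Sketching in Large Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether sketching with a spherical design can improve the convergence rate of kernel ridge regression, and by how much. On $\Sph$ with $n\asymp d^\kappa$ samples, the full estimator is known to lose minimax optimality beyond source order one and to stop improving at order two. We prove that design sketches move both thresholds up by one. For smooth targets they reach risk $O(n^{-3/4})$ with $O(n^{1/4})$ centers, whereas the full estimator and uniformly random sketches stay above $n^{-2/3}/d$ under any tuning. Where small designs are not available, an explicit signed design takes their place. Conversely, for kernels such as the Laplace kernel and regularization at least $1/n$, no choice of centers gives a better rate for smooth targets. We also determine the exact order of best approximation by $m$ kernel translates in this regime.
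\end{abstract}

\section{Introduction}
Many data sets lie on spheres of large dimension. Documents and gene expression profiles are commonly normalized to unit length \cite{BDGS}, and so are learned representations of images \cite{WI}. For such data it is natural to let the sample size grow as a power of the dimension. We consider a data set $D=\{(x_i,y_i)\}_{i=1}^n$ with $x_i\in\Sph$ and
\begin{equation}\label{model}
 y_i=f^*(x_i)+\varepsilon_i,\qquad n\asymp d^\kappa,
\end{equation}
where $\kappa>0$ is fixed, $d\to\infty$, and the $\varepsilon_i$ are independent with mean zero and variance $\sigma^2>0$.

Kernel ridge regression fits $f^*$ with $n$ kernel translates. Sketching, or the Nystr\"om method, uses only $m\ll n$ of them, usually centered at random points \cite{RCR}. Lin, Wang and Zhou \cite{LWZ} proposed taking the centers from a spherical design. They analyzed this strategy in fixed dimension and observed numerically that it outperforms random centers. The aim of their theory, as of \cite{RCR,YPW,LC,WW}, is to retain the rate of the full estimator. Such results do not distinguish the accuracy attainable with a design from that attainable with enough random centers. Amini \cite{Amini} showed that truncating the eigendecomposition of the kernel matrix strictly decreases the maximal risk, but his estimator uses all $n$ centers.

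In large dimensions there is room for a gain in the rate itself. Let $\alpha$ be the source order of $f^*$, so that $\alpha=1$ corresponds to the native space. Zhang, Li, Lu and Lin \cite{ZLLL} found the exact rates of kernel ridge regression under \eqref{model}; see also \cite{ZLCL}. For each $\alpha>1$ these rates miss the minimax rate on intervals of $\kappa$, and they do not improve beyond $\alpha=2$. This saturation can be removed by changing the algorithm, for instance to gradient flow \cite{LZLL}. Our question is \emph{how much of it can be removed by the choice of centers alone}. The underlying approximation problem was studied in \cite{GMMM,MMM}, where about $d^p$ random centers were shown to capture the polynomials of degree $p$ up to a vanishing error. Here we need the exact order of that error for the best centers.

We obtain four results. First, a sketch with a $(2p+1)$-design of size $O(d^p)$, or with an explicit substitute that exists for all $p$ and $d$, attains the minimax exponent for $\alpha\le2$, and design sketches keep improving up to $\alpha=3$. Second, uniformly random centers cannot pass the minimax exponent of $\alpha=2$, however many are used. Designs therefore beat both the full estimator and random sketches by a power of $n$. Third, for a class of kernels containing the Laplace kernel, no set of centers improves on the rate at $\alpha=3$. Finally, we find the order of best approximation by $m$ translates, which shows that our sketches have the smallest possible size.

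Section~\ref{sec:alg} describes the centers and the estimator. Section~\ref{sec:theory} states the theorems and their limitations, Section~\ref{sec:ex} illustrates them, and Section~\ref{sec:proofs} contains the proofs.

\section{Sketching with Spherical Designs in Large Dimensions}\label{sec:alg}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\omega)$, where $\omega$ is the uniform probability measure on $\Sph$. Let $\Pi_t$ be the space of polynomials of degree at most $t$ and $\mathbb H_k$ the space of spherical harmonics of degree $k$. Put $Z_k=\dim\mathbb H_k$, and let $\mathcal P_k$ be the orthogonal projection onto $\mathbb H_k$. The Gegenbauer polynomial $P_k$ is normalized by $P_k(1)=1$, so that $Z_kP_k(x\cdot x')$ is the reproducing kernel of $\mathbb H_k$.

All statements are for sufficiently large $d$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the fixed parameters ($\phi,\alpha,\kappa,\sigma,c_0$ and polynomial degrees), but not on $d$, the centers or the regularization parameter.

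\subsection{Spherical designs and a signed substitute}
A finite set is a spherical $t$-design if the average over it agrees with $\omega$ on $\Pi_t$. A $(2p+1)$-design has $\gtrsim d^p$ points \cite{DGS}. This order is attained by an antipodal pair for $p=0$, by the cross-polytope for $p=1$, and by the Kerdock configurations for $p=2$ when $d$ is a power of $4$; see \cite{Dillon}. We know of no construction of this order for general $p$. For sketching, however, signed weights are admissible, and we use the following sets.

Fix $p\ge0$, put $M=(2p+1)d$, and let $q$ be the least power of two exceeding $M$. Choose distinct nonzero $z_1,\dots,z_M\in\mathbb F_q$ and an additive subgroup $W\subseteq\mathbb F_q$ of order $K$. Here $K$ may be any power of two with $1\le K\le q$. Let $\Omega$ be the family of the $2Kq^p$ sign vectors $\eta\in\{\pm1\}^M$ given by
\begin{equation}\label{code}
 \eta_i=(-1)^{\zeta_*+{\rm Tr}(\zeta_0z_i+\zeta_1z_i^3+\dots+\zeta_pz_i^{2p+1})},\qquad
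 \zeta_*\in\mathbb F_2,\quad \zeta_0,\dots,\zeta_{p-1}\in\mathbb F_q,\quad \zeta_p\in W,
\end{equation}
where ${\rm Tr}:\mathbb F_q\to\mathbb F_2$ is the trace. Split $\eta$ into blocks $\eta^{(1)},\dots,\eta^{(2p+1)}\in\{\pm1\}^d$ and set
\[
 \xi_N=\xi_N(\eta)=N^{-1/2}\big(\eta^{(1)}+\dots+\eta^{(N)}\big).
\]
For odd $N$ we have $d/N\le|\xi_N|^2\le Nd$.

\begin{definition}
$\mathcal T_{p,K}=\{\xi_N/|\xi_N|:\ \eta\in\Omega,\ N=1,3,\dots,2p+1\}$.
\end{definition}

Thus $|\mathcal T_{p,K}|\le2(p+1)Kq^p\lesssim Kd^p$. We shall see that $\mathcal T_{p,K}$ carries a signed $(2p+1)$-design of bounded total weight. The family \eqref{code} lies between two of the dual BCH sample spaces of \cite{ABI}. Thinning sums of signs by BCH codes to obtain cubature formulas is an idea of Kuperberg \cite{Kuperberg}, and the radial passage from the Gaussian measure to the sphere is as in \cite{Dillon}. Signed designs of size $O(d^p)$ were first obtained by Dillon \cite{Dillon}, by a different construction. Exactness alone does not suffice for our purpose: we also need sharp estimates above the degree of exactness (Proposition~\ref{prop:measure}).

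\subsection{The sketched estimator}
Throughout, the kernel is a fixed function
\begin{equation}\label{kernel}
 \phi(u)=\sum_{j\ge0}a_ju^j,\qquad a_j>0,\qquad\phi(1)=1 .
\end{equation}
The Gaussian and Laplace kernels are of this form. Write $\phi=\sum_k\hat\phi_kZ_kP_k$ and $\phi_x(x')=\phi(x\cdot x')$. The native space $\mathcal N_\phi$ has norm $\|f\|_\phi^2=\sum_k\hat\phi_k^{-1}\|\mathcal P_kf\|^2$. As in \cite{LWZ,ZLLL}, the target belongs to
\[
 \mathcal B_\alpha=\Big\{f:\ \sum_k\hat\phi_k^{-\alpha}\|\mathcal P_kf\|^2\le1\Big\}.
\]
We assume $\alpha>1$, which is the range where saturation occurs.

Let $X\subset\Sph$ be a finite nonempty set, which may depend on the inputs but not on the outputs. Put $\mathcal H_X={\rm span}\{\phi_x:x\in X\}$. For $\lambda>0$, the sketched estimator and its risk are
\begin{gather}
 f_{D,X,\lambda}=\arg\min_{f\in\mathcal H_X}\ \frac1n\sum_{i=1}^n(f(x_i)-y_i)^2+\lambda\|f\|_\phi^2,\label{sketch}\\
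 \R(X,\lambda)=\sup_{f^*\in\mathcal B_\alpha}\mathbf E\|f_{D,X,\lambda}-f^*\|^2,\notag
\end{gather}
where the expectation is over the noise. Replacing $\mathcal H_X$ by $\mathcal N_\phi$ gives the full estimator, whose risk is denoted by $\R_{\rm full}(\lambda)$.

Let $\|f\|_D^2=\frac1n\sum_if(x_i)^2$. We assume that $c_0^{-1}\le n/d^\kappa\le c_0$ and that, for some $\tau$ with $1/n\le\tau\le c_0(\log n)/n$,
\begin{equation}\label{sampling}
 c_0^{-1}\big(\|f\|^2+\tau\|f\|_\phi^2\big)\le\|f\|_D^2+\tau\|f\|_\phi^2\le c_0\big(\|f\|^2+\tau\|f\|_\phi^2\big),\qquad f\in\mathcal N_\phi .
\end{equation}
This covers both random inputs and inputs on a design.

\begin{lemma}\label{lem:sampling}
For a suitable $c_0$, condition \eqref{sampling} holds with probability at least $1-2/n$ if the inputs are independent and uniform. It holds with $\tau=1/n$ if $\kappa$ is an integer and the inputs form a $2\kappa$-design.
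\end{lemma}

\section{Theoretical Behaviors}\label{sec:theory}
Three exponents describe the results. For $j\in\{2,3\}$ put $\ab=\min\{\alpha,j\}$, let $p\ge0$ be the integer with $(\ab+1)p<\kappa\le(\ab+1)(p+1)$, and define
\begin{equation}\label{rho}
 \rho_j(\alpha)=\min\Big\{\kappa-p,\ \ \ab(p+1),\ \ \frac{(\kappa-p)+(\ab p+j-1)}2\Big\}.
\end{equation}
Define $\rho_\infty(\alpha)$ in the same way, with $\ab=\alpha$ and without the third entry. Every entry exceeds $\ab p$. The exponent $\rho_2$ is that of the full estimator and $\rho_\infty$ is the minimax exponent \cite{ZLLL,LZLL}. The first theorem shows that designs achieve $\rho_3$.

\begin{theorem}\label{thm:upper}
Let $\ab$ and $p$ be as in the definition of $\rho_3(\alpha)$. Put $\theta=\max\{0,\rho_3(\alpha)-\ab p-2\}\in[0,1]$, and let $K$ be the largest power of two not exceeding $d^\theta$. Then $X=\mathcal T_{p,K}$ has $O(d^{p+\theta})$ points and
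\begin{equation}\label{upper}
 \R(X,\tau)\lesssim d^{-\rho_3(\alpha)}+\tau .
\end{equation}
If $\theta=0$, which is always the case for $\alpha\le2$, then \eqref{upper} also holds for every spherical $(2p+1)$-design $X$ with $O(d^p)$ points.
\end{theorem}

The term $\tau$ matters only in the parametric range $\kappa\le\min\{\alpha,2\}$, where it costs at most a factor $\log n$. We compare \eqref{upper} with three benchmarks.

\begin{theorem}\label{thm:bench}
\begin{enumerate}
\item[(i)] Under Gaussian noise, every estimator has maximal risk $\gtrsim d^{-\rho_\infty(\alpha)}$ on $\mathcal B_\alpha$. The same bound holds for $\R(X,\lambda)$ and $\R_{\rm full}(\lambda)$ under any noise in \eqref{model}.
\item[(ii)] $\inf_{\lambda>0}\R_{\rm full}(\lambda)\gtrsim d^{-\rho_2(\alpha)}$.
\item[(iii)] Let $\delta>0$, and let $X$ consist of any number $m=m(d)$ of independent uniform points. With probability tending to one, $\inf_{\lambda>0}\R(X,\lambda)\ge d^{-\rho_\infty(2)-\delta}$ for all inputs satisfying \eqref{sampling}.
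\end{enumerate}
\end{theorem}

For random inputs, (i) and (ii) are essentially due to \cite{ZLLL,LZLL}. We include short proofs so that all bounds refer to the same hypotheses. Part (iii) includes uniform subsampling of random inputs.

If $\alpha\le2$, the third entry of $\rho_3$ is at least the average of the first two, so $\rho_3(\alpha)=\rho_\infty(\alpha)$. The design sketch therefore removes the loss of the full estimator in this whole range. For larger $\alpha$, we read from \eqref{rho} that
\[
 \rho_3(\alpha)\ge\frac{\ab}{\ab+1}\,\kappa\quad\text{with }\ab=\min\{\alpha,3\},\qquad
 \rho_2(\alpha)\le\frac{2\kappa+1}3,\qquad\rho_\infty(2)\le\frac{2\kappa+2}3 .
\]
For every $\alpha>2$ and all large $\kappa$, the design sketch is thus polynomially better than both the full estimator and random sketches. Since $p+\theta\le\kappa-\rho_3(\alpha)$, for $\alpha\ge3$ it has risk $O(n^{-3/4})$ and uses $O(n^{1/4})$ centers.

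One may ask whether other centers, perhaps numerous or tightly clustered, could do better still. The next theorem rules this out.

\begin{theorem}\label{thm:lower}
Suppose that, for some constant $c_\phi$,
\begin{equation}\label{algebra}
 \sum_{i+j=l}a_ia_j\le c_\phi a_l,\qquad l\ge0 .
\end{equation}
Then for every $\alpha>1$, every finite $X\subset\Sph$ and every $\lambda\ge1/n$,
\[
 \R(X,\lambda)\gtrsim d^{-\rho_3(3)} .
\]
\end{theorem}

Condition \eqref{algebra} holds whenever $a_j\asymp(1+j)^{-\beta}$ with $\beta>1$. An example is the Laplace kernel $e^{-|x-x'|}$, for which $\beta=3/2$. For these kernels and $\kappa>2$, the three theorems give
\begin{equation}\label{exact}
 \inf_X\ \inf_{\lambda\ge1/n}\R(X,\lambda)\asymp d^{-\rho_3(\alpha)},\qquad\alpha\in(1,2]\cup[3,\infty).
\end{equation}
So sketching saturates exactly at source order three. This number comes from the best approximation error
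\[
 \mathcal E_m=\inf_{|X|\le m}\ \sup_{f\in\mathcal B_\alpha}\ \inf_{h\in\mathcal H_X}\|f-h\|^2 ,
\]
whose order we can determine for every kernel \eqref{kernel} and every $\alpha>1$.

\begin{theorem}\label{thm:approx}
Let $p\ge0$ and $\ab=\min\{\alpha,3\}$. There are constants $c_1,C_1>0$ such that, uniformly for $C_1d^p\le m\le c_1d^{p+1}$,
\begin{equation}\label{approx}
 \mathcal E_m\asymp d^{-\alpha(p+1)}+\frac{d^p}{m}\,d^{-\ab p-2}.
\end{equation}
Moreover, with $p$ and $\theta$ as in Theorem~\ref{thm:upper}, the bound $\R(X,\lambda)\lesssim d^{-\rho_3(\alpha)}$ forces $|X|\gtrsim d^{p+\theta}$.
\end{theorem}

Two points are left open. For $2<\alpha<3$ we do not prove \eqref{exact}. There the best exponent lies between $\rho_3(\alpha)$ and $\rho_\infty(\alpha)$, which differ by at most $(\alpha-2)/2$. Also, Theorem~\ref{thm:lower} covers neither $\lambda<1/n$ nor the Gaussian kernel, which violates \eqref{algebra}. The other three theorems do cover the Gaussian kernel.

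\section{Verifications by Examples}\label{sec:ex}
We report no simulations, but the mechanism can be seen by hand. Take $\alpha=3$, $\kappa=6$ and the cross-polytope $X=\{\pm e_1,\dots,\pm e_d\}$. Writing $x^{(i)}$ for the coordinates of $x$, we have
\[
 \frac1{2d}\sum_{z\in X}\phi_z(x)=a_0+\frac{a_2}d+\frac{a_4}d\sum_i(x^{(i)})^4+\cdots,\qquad
 \frac{\phi_{e_1}(x)-\phi_{-e_1}(x)}2=a_1x^{(1)}+a_3(x^{(1)})^3+\cdots .
\]
The variance of $\sum_i(x^{(i)})^4$ has order $d^{-3}$, so constants are reproduced with squared error of order $d^{-5}$. Linear functions are reproduced with relative squared error of order $d^{-2}$, and those in $\mathcal B_3$ have squared norm $O(d^{-3})$. Fitting $2d$ coefficients costs $O(d/n)=O(d^{-5})$. The total is the minimax rate $d^{-5}$. The full estimator, with about $d^6$ centers, cannot go below the order $d^{-4}$. Table~\ref{tab} lists further cases.

\begin{table}[h]
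\centering
\caption{Exponents $\rho$ in the risk $d^{-\rho}$, computed from \eqref{rho}. Larger is better.}\label{tab}
\smallskip
\begin{tabular}{cccccc}
\toprule
$(\alpha,\kappa)$ & full & random (at most) & design & minimax & design size\\
\midrule
$(2,5)$ & $3.5$ & $4$ & $4$ & $4$ & $d$\\
$(3,6)$ & $4$ & $4$ & $5$ & $5$ & $d$\\
$(3,10)$ & $7$ & $7$ & $8$ & $8$ & $d^2$\\
$(3,11)$ & $7.5$ & $8$ & $8.5$ & $9$ & $d^{2.5}$\\
$(3,18)$ & $12$ & $12$ & $14$ & $14$ & $d^4$\\
$(5,18)$ & $12$ & $12$ & $14$ & $15$ & $d^4$\\
\bottomrule
\end{tabular}
\end{table}

\section{Proofs}\label{sec:proofs}
The upper bounds rest on representing each low-degree harmonic by a measure on the centers. The lower bounds for arbitrary centers are quantitative versions of the rank argument for the size of designs; compare \cite[Proposition 2.1]{Dillon}.

\subsection{Preliminaries}
The sequence $Z_k$ is nondecreasing, and $Z_k\asymp d^k$ for fixed $k$. The leading coefficient of $P_k$ is $\ell_k=\prod_{0\le i<k}\frac{d-2+2i}{d-2+i}$, and each factor lies in $[1,2]$. Products of positive definite kernels are positive definite, so
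\begin{equation}\label{linearize}
 P_kP_l=\sum_{i\le k+l}t_iP_i,\qquad t_i\ge0,\quad\sum_it_i=1,\quad t_{k+l}=\frac{\ell_k\ell_l}{\ell_{k+l}}\ge2^{-k}.
\end{equation}
For fixed $k$ and $l$, $t_{k+l}\to1$ as $d\to\infty$. Likewise every power $u^j$ is a convex combination of the $P_i$, which gives $2^{-k}a_k\le\hat\phi_kZ_k\le1$. Hence, for fixed $k$,
\begin{equation}\label{eigen}
 \hat\phi_k\asymp d^{-k},\qquad\sup_{l\ge k}\hat\phi_l\le Z_k^{-1}\lesssim d^{-k}.
\end{equation}
In particular $\|f\|_\phi\le1$ on $\mathcal B_\alpha$. For a finite set $X$, put $\mathbb G_l=(P_l(x\cdot x'))_{x,x'\in X}$.

\begin{lemma}\label{lem:gram}
If $X$ is a $2p$-design with $m$ points, then $\|\mathbb G_l\|_{\rm op}\le2^pm/Z_p$ for all $l\ge p$.
\end{lemma}
\begin{proof}
An orthonormal basis of $\mathbb H_p$ remains orthonormal for the average over $X$, so $\|\mathbb G_p\|_{\rm op}=m/Z_p$. By \eqref{linearize} and the Schur product theorem,
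\[
 2^{-p}\,\mathbb G_l\preceq\mathbb G_p\circ\mathbb G_{l-p}\preceq(m/Z_p)\,I\circ\mathbb G_{l-p}=(m/Z_p)I .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
Let $L$ and $L_D$ be the operators on $\mathcal N_\phi$ with quadratic forms $\|f\|^2$ and $\|f\|_D^2$. We have $\|\phi_x\|_\phi=1$ and $\tr L=1$. For independent uniform inputs, the operator Bernstein inequality \cite[Proposition 8]{RCR} gives, with probability at least $1-2/n$,
\[
 \big\|(L+\tau)^{-1/2}(L-L_D)(L+\tau)^{-1/2}\big\|_{\rm op}\le\frac{2\beta(1+1/\tau)}{3n}+\sqrt{\frac{2\beta}{n\tau}},\qquad\beta=\log\frac{4n}\tau .
\]
For $\tau=C(\log n)/n$ with $C$ large, this is at most $1/2$, and \eqref{sampling} follows.

For a $2\kappa$-design, write $f=g+g'$ with $g\in\Pi_\kappa$ and $g'\perp\Pi_\kappa$. Then $\|g\|_D=\|g\|$ and $\|g'\|^2\le Z_\kappa^{-1}\|f\|_\phi^2$. Lemma~\ref{lem:gram} gives
\[
 \|g'\|_D^2\le\frac1n\Big\|\sum_{l>\kappa}\hat\phi_lZ_l\mathbb G_l\Big\|_{\rm op}\|f\|_\phi^2\le2^\kappa Z_\kappa^{-1}\|f\|_\phi^2 .
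\]
Thus $\big|\|f\|_D-\|f\|\big|\lesssim n^{-1/2}\|f\|_\phi$, which implies \eqref{sampling} with $\tau=1/n$.
\end{proof}

\subsection{Operator representation and error decomposition}
Let $\mathcal H$ be either $\mathcal H_X$ or $\mathcal N_\phi$, let $\pi$ be the orthogonal projection of $\mathcal N_\phi$ onto $\mathcal H$, and let $\R$ be the corresponding risk. Let $A$ and $A_D$ be the operators on $(\mathcal H,\|\cdot\|_\phi)$ with quadratic forms $\|f\|^2$ and $\|f\|_D^2$. Denote their eigenvalues in nonincreasing order by $\mu_i$ and $\mu_i^D$, padded with zeros, and let $g_i$ be orthonormal eigenvectors of $A_D$.

The estimator equals $(A_D+\lambda)^{-1}\frac1n\sum_iy_i\pi\phi_{x_i}$. If $\bar f$ is its value on noise-free data, its mean squared error is $\|\bar f-f^*\|^2+\mathcal V$, where
\begin{equation}\label{variance}
 \mathcal V=\frac{\sigma^2}n\sum_i\frac{\mu_i^D\|g_i\|^2}{(\mu_i^D+\lambda)^2}.
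\end{equation}

\begin{lemma}\label{lem:oracle}
For all $f^*\in\mathcal B_\alpha$ and $h\in\mathcal H_X$,
\[
 \mathbf E\|f_{D,X,\tau}-f^*\|^2\lesssim |X|/n+\|h-f^*\|^2+\tau(1+\|h\|_\phi^2).
\]
\end{lemma}
\begin{proof}
By \eqref{sampling}, $\|g_i\|^2\le c_0(\mu_i^D+\tau)$, so $\mathcal V\le c_0\sigma^2|X|/n$. By \eqref{sampling} and the minimality of $\bar f$,
\[
 \|\bar f-f^*\|^2\lesssim\|\bar f-f^*\|_D^2+\tau\|\bar f\|_\phi^2+\tau\le\|h-f^*\|_D^2+\tau\|h\|_\phi^2+\tau .
\]
It remains to apply \eqref{sampling} to $h-f^*$.
\end{proof}

\begin{lemma}\label{lem:var}
With $\tau'=4c_0^2\tau$, we have $n\R\gtrsim\sum_{i:\,\mu_i\ge\tau'}\min\{1,\mu_i/\lambda\}^2$.
\end{lemma}
\begin{proof}
Condition \eqref{sampling} gives $\|g_i\|^2\ge\mu_i^D/c_0-\tau$ and, by the min-max principle, $\mu_i^D\ge\mu_i/c_0-\tau$. If $\mu_i\ge\tau'$, then $\mu_i^D\ge\mu_i/(2c_0)\ge2c_0\tau$ and $\|g_i\|^2\ge\mu_i^D/(2c_0)$. Insert these bounds in \eqref{variance}.
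\end{proof}

\begin{lemma}\label{lem:shrink}
Let $k<\kappa$ and suppose $\R\le\hat\phi_k^\alpha/4$. Let $\bar f$ be the noise-free fit to $Y\in\mathbb H_k$ with $\|Y\|=1$, and put $b=\|\bar f-Y\|$ and $B=\|\bar f\|_\phi$. Then $b^2\le\hat\phi_k^{-\alpha}\R\le1/4$, and
\[
 \lambda B\lesssim d^{-k/2}b+\sqrt\tau,\qquad\lambda^2d^{(2-\alpha)k}\lesssim\R+\tau .
\]
\end{lemma}
\begin{proof}
The bound on $b$ holds because $\hat\phi_k^{\alpha/2}Y\in\mathcal B_\alpha$. It implies $B\ge\frac12\|Y\|_\phi\asymp d^{k/2}$. The normal equation gives $\lambda B^2=\langle Y-\bar f,\bar f\rangle_D$, and in particular $\|\bar f\|_D\le\|Y\|_D$. Since $k<\kappa$, \eqref{sampling} yields $\|Y\|_D\lesssim1$. Hence
\[
 \lambda B^2\lesssim\|Y-\bar f\|_D\lesssim b+\sqrt\tau B .
\]
Dividing by $B$ gives the first estimate. It follows that $\lambda^2d^k\lesssim d^{-k}b^2+\tau$, and multiplying by $d^{(1-\alpha)k}\le1$ gives the second.
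\end{proof}

\subsection{Representation of harmonics on the centers}
Let $\Eo$ and $\Ec$ denote averages over $\Omega$ and over $\{\pm1\}^M$. For $J\subseteq\{1,\dots,M\}$ put $\chi_J=\prod_{i\in J}\eta_i$. We say that a function has \emph{level} $l$ if it is a linear combination of the $\chi_J$ with $|J|=l$.

\begin{lemma}\label{lem:code}
The averages $\Eo$ and $\Ec$ agree on polynomials in $\eta$ of degree at most $2p$. If $F$ has level $l>p$, then $\Eo F^2\lesssim K^{-1}d^{l-p}\,\Ec F^2$.
\end{lemma}
\begin{proof}
Put $s_j(J)=\sum_{i\in J}z_i^j$. By \eqref{code}, $\Eo\chi_J=1$ if $|J|$ is even, $s_j(J)=0$ for all odd $j<2p$, and $s_{2p+1}(J)$ lies in the annihilator of $W$, which has order $q/K$. Otherwise $\Eo\chi_J=0$. If $s_j(J)=0$ for all odd $j<2t$, then $s_j(J)=0$ for all $1\le j\le2t$, because $s_{2j}=s_j^2$. A Vandermonde determinant then shows that $J=\emptyset$ or $|J|>2t$. Taking $t=p$ proves the first claim.

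Call two $l$-sets $J,J'$ equivalent if $\Eo\chi_J\chi_{J'}=1$. On each class, $s_{2p+1}$ takes at most $q/K$ values. Two distinct members with the same value satisfy $|J\triangle J'|>2p+2$, so they have no common subset of size $l-p-1$. Each class therefore has at most $(q/K)M^{l-p-1}\lesssim d^{l-p}/K$ members. Now $\Eo F^2$ is the sum, over classes, of the squared sum of the coefficients of $F$ in the class. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proposition}\label{prop:measure}
Let $X=\mathcal T_{p,K}$, or let $X$ be a $(2p+1)$-design and $K=1$. For every $k\le p$ and $Y\in\mathbb H_k$ there is a signed measure $\nu$ on $X$ such that
\begin{enumerate}
\item[(a)] $|\nu|(X)\lesssim\|Y\|$;
\item[(b)] $\int F\,d\nu=\langle Y,F\rangle$ for all $F\in\Pi_{2p+1-k}$;
\item[(c)] $|\int F\,d\nu|^2\lesssim K^{-1}d^{l-p}\|Y\|^2\|F\|^2$ for all $F\in\mathbb H_l$ with $2p+2-k\le l\le3p+2$.
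\end{enumerate}
\end{proposition}

\begin{proof}
For a design with $m$ points take $\nu=\frac1m\sum_{x\in X}Y(x)\delta_x$. Then (b) holds, and $\frac1m\sum_xY(x)^2=\|Y\|^2$. For $F\in\mathbb H_l$, Lemma~\ref{lem:gram} gives $\frac1m\sum_xF(x)^2\le2^p(Z_l/Z_p)\|F\|^2$. So (a) and (c) follow by Cauchy--Schwarz. From now on $X=\mathcal T_{p,K}$.

\emph{Step 1: the measure.} Let $G$ be a standard Gaussian vector in $\mathbb R^d$, and put $\gamma_j=\mathbf E|G|^{2j}\asymp d^j$. We extend harmonics homogeneously to $\mathbb R^d$. Then $Y(x)=T(x,\dots,x)$ for a symmetric traceless tensor $T$, whose Frobenius norm $|T|$ satisfies $k!\,|T|^2=\mathbf EY(G)^2=\gamma_k\|Y\|^2$. Define
\[
 U_N=N^{-k/2}\sum_{j_1,\dots,j_k\le N\ \text{distinct}}T\big(\eta^{(j_1)},\dots,\eta^{(j_k)}\big).
\]
This function has level $k$, and by Lemma~\ref{lem:code},
\begin{equation}\label{U}
 \Eo U_N^2=\Ec U_N^2=N^{-k}(k!)^2\tbinom Nk|T|^2\lesssim d^k\|Y\|^2 .
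\end{equation}
Let $\beta_1,\beta_3,\dots,\beta_{2p+1}$ be the Richardson extrapolation weights, defined by $\sum_N\beta_NQ(1/N)=Q(0)$ for all polynomials $Q$ of degree at most $p$. They depend only on $p$. Set
\begin{equation}\label{nu}
 \int F\,d\nu=\frac1{\gamma_p}\sum_N\beta_N\,\Eo\Big[U_N\,|\xi_N|^{2p-k}F\big(\xi_N/|\xi_N|\big)\Big].
\end{equation}
Property (a) follows from \eqref{U} and $|\xi_N|^2\le Nd$. Since $\Omega=-\Omega$, the integral \eqref{nu} vanishes on $\mathbb H_l$ when $l-k$ is odd. We may therefore assume that $F\in\mathbb H_l$ with $l-k$ even.

\emph{Step 2: exactness.} For $v\in\mathbb R^d$, independence of the blocks on the full cube gives
\[
 \Ec\big[U_Ne^{v\cdot\xi_N}\big]=\prod_{0\le j<k}\Big(1-\frac jN\Big)\cdot Y\Big(\sqrt N\tanh\frac v{\sqrt N}\Big)\exp\Big(N\sum_i\log\cosh\frac{v_i}{\sqrt N}\Big),
\]
where $\tanh$ acts coordinatewise. Expand the last two factors in powers of $v$. The part of degree $k+2i$ of their product is a polynomial in $1/N$ of degree at most $i$. Hence the part of degree $2p-k$ of the right side is a polynomial in $1/N$ of degree at most $p$. Its constant term is the corresponding part of $Y(v)e^{|v|^2/2}=\mathbf E[Y(G)e^{v\cdot G}]$, where we used that $Y$ is harmonic. Comparing coefficients and using Lemma~\ref{lem:code}, we get
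\[
 \sum_N\beta_N\,\Eo[U_NH(\xi_N)]=\mathbf E[Y(G)H(G)]=\gamma_p\langle Y,H\rangle
\]
for every homogeneous polynomial $H$ of degree $2p-k$. For $l\le2p-k$, the choice $H(x)=|x|^{2p-k-l}F(x)$ proves (b).

\emph{Step 3: higher degrees.} Let $2p+2-k\le l\le3p+2$ and $\|Y\|=\|F\|=1$, and fix $N$. Write $|\xi_N|^2=d(1+\Delta)$. Then $\Delta=\frac1{Nd}\sum_{j\ne j'}\eta^{(j)}\cdot\eta^{(j')}$ has level $2$, $\Ec\Delta^2\le2/d$, and $1+\Delta\in[1/N,N]$. Put $\psi(\Delta)=(1+\Delta)^{p-(k+l)/2}$. The $N$th term of \eqref{nu} equals $\Eo[U_N\psi(\Delta)F(\xi_N)]$ times a factor $O(d^{-(k+l)/2})$.

Decompose $F(\xi_N)=\sum_sF_s$ into levels $s=l,l-2,\dots$. As a form of degree $l$ in $\eta$, $F(\xi_N)$ has a coefficient tensor with the same Frobenius norm as that of $F$, whose square is $\asymp d^l$. At most $l!\,M^{(l-s)/2}$ index tuples reduce to a given $\chi_J$ with $|J|=s$. By Cauchy--Schwarz,
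\begin{equation}\label{levels}
 \Ec F_s^2\lesssim d^{\,l+(l-s)/2}.
\end{equation}
It suffices to prove that $I_s:=d^{-k-l}\big|\Eo[U_N\psi(\Delta)F_s]\big|^2\lesssim K^{-1}d^{l-p}$ for each $s$. Since $\psi$ is bounded, \eqref{U} gives $I_s\lesssim d^{-l}\,\Eo F_s^2$. We distinguish three cases.

If $s>p$, Lemma~\ref{lem:code} and \eqref{levels} give $I_s\lesssim K^{-1}d^{\,s-p+(l-s)/2}\le K^{-1}d^{l-p}$.

If $k\le s\le p$, then $\Eo F_s^2=\Ec F_s^2$, and so $I_s\lesssim d^{(l-k)/2}$.

If $s<k$, put $j=(k-s)/2$. By Taylor's formula, $\psi(\Delta)=Q(\Delta)+O(|\Delta|^j)$ with $\deg Q<j$. The polynomial $Q(\Delta)F_s$ has degree less than $k$ in $\eta$. It is orthogonal to $U_N$ on the cube, hence on $\Omega$ by Lemma~\ref{lem:code}. The polynomial $\Delta^{2j}F_s^2$ has degree at most $2k\le2p$. Consequently
\[
 I_s\lesssim d^{-l}\,\Ec[\Delta^{2j}F_s^2]\le d^{-l}\big(\Ec\Delta^{4j}\big)^{1/2}\big(\Ec F_s^4\big)^{1/2}\lesssim d^{-j+(l-s)/2}=d^{(l-k)/2}.
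\]
Here we used the Bonami inequality $\|g\|_{L^t}\le(t-1)^{(\deg g)/2}\|g\|_{L^2}$, valid on the cube for $t\ge2$ \cite[Theorem 9.21]{OD}.

Finally, $l+k\ge2p+2$ and $K\lesssim d$ imply $d^{(l-k)/2}\le d^{l-p-1}\lesssim K^{-1}d^{l-p}$. This proves (c).
\end{proof}

\begin{proposition}\label{prop:approx}
Let $X$ and $K$ be as in Proposition~\ref{prop:measure}, and let $\ab=\min\{\alpha,3\}$. For every $f^*\in\mathcal B_\alpha$ there is $h\in\mathcal H_X$ with
\[
 \|h-f^*\|^2\lesssim d^{-\alpha(p+1)}+K^{-1}d^{-\ab p-2},\qquad\|h\|_\phi^2\lesssim d^{(2-\alpha)_+p}.
\]
\end{proposition}
\begin{proof}
For $k\le p$ let $Y=\mathcal P_kf^*$, so that $\|Y\|^2\lesssim d^{-\alpha k}$. With $\nu$ from Proposition~\ref{prop:measure}, put $h_k=\hat\phi_k^{-1}\int\phi_x\,d\nu(x)$. By (a), $\|h_k\|_\phi^2\lesssim d^{(2-\alpha)k}$. For $F\in\mathbb H_l$ we have $\langle h_k,F\rangle=\hat\phi_k^{-1}\hat\phi_l\int F\,d\nu$. By (b), $h_k-Y$ is orthogonal to $\Pi_{2p+1-k}$. Using (c) up to degree $3p+2$ and \eqref{eigen} beyond it,
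\[
 \|h_k-Y\|^2\lesssim d^{(2-\alpha)k}\Big(\sum_{l=2p+2-k}^{3p+2}K^{-1}d^{-l-p}+d^{-3p-3}\Big)\lesssim K^{-1}d^{(3-\alpha)k-3p-2}\le K^{-1}d^{-\ab p-2}.
\]
Take $h=\sum_{k\le p}h_k$, and note that $\sum_{k>p}\|\mathcal P_kf^*\|^2\lesssim d^{-\alpha(p+1)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Write $\rho=\rho_3(\alpha)$. Lemma~\ref{lem:oracle} and Proposition~\ref{prop:approx} give
\[
 \R(X,\tau)\lesssim d^{p+\theta-\kappa}+d^{-\alpha(p+1)}+d^{-\ab p-2-\theta}+\tau d^{(2-\alpha)_+p}.
\]
We have $\kappa-p-\theta\ge\rho$, by the first entry of \eqref{rho} if $\theta=0$ and by the third if $\theta>0$. The second and third terms are at most $d^{-\rho}$ by the definitions of $\rho$ and $\theta$. The last term equals $\tau$ if $p=0$. If $p\ge1$ it is $O(d^{p-\kappa})$, because $\alpha>1$. \qed

\subsection{Proof of Theorem~\ref{thm:bench}}
(i) An orthonormal basis $\{Y_a\}$ of $\mathbb H_k$ satisfies $\sum_a\|Y_a\|_D^2=Z_k$, so at least half of its elements have $\|Y_a\|_D^2\le2$. Consider the functions $t\sum_a\pm Y_a$, summed over these elements, with $t^2=\min\{\hat\phi_k^\alpha/Z_k,\sigma^2/n\}$. They lie in $\mathcal B_\alpha$. Under Gaussian noise, two of them that differ in one sign yield data distributions with Kullback--Leibler divergence at most $4$. By Assouad's lemma \cite[Theorem 2.12]{Tsybakov}, the maximal risk is
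\begin{equation}\label{assouad}
 \gtrsim Z_kt^2\asymp\min\{d^{-\alpha k},d^{k-\kappa}\}.
\end{equation}
Taking $k=p$ and $k=p+1$ gives the claim. The risk of a linear estimator depends on the noise only through its variance, which gives the second statement. With $k=0$ we also record that $\R\gtrsim d^{-\kappa}$.

(ii) Let $\ab$ and $p$ be as in the definition of $\rho=\rho_2(\alpha)$. We may assume $\rho<\kappa$, so that $\tau=o(d^{-\rho})$, and $\R\le d^{-\rho}$. Since $\rho>\ab p$, Lemma~\ref{lem:shrink} applies with $k=p$ if $\alpha\le2$ and with $k=0$ otherwise. Together with Lemma~\ref{lem:var}, it gives
\begin{equation}\label{full}
 \lambda^2d^{(2-\ab)p}\lesssim\R+\tau\lesssim d^{-\rho},\qquad
 \R\gtrsim\min\{d^{r-\kappa},\,d^{-r-\kappa}\lambda^{-2}\}\quad\text{for integers }0\le r<\kappa .
\end{equation}
If $\rho=\kappa-p$, note that $\lambda\lesssim d^{-p}$ and take $r=p$.

Suppose $\rho<\kappa-p$ and $\rho$ is the third entry of \eqref{rho}. Then $r=p+1<\kappa$, and $\kappa-r\le\rho$ because $\kappa\le(\ab+1)p+3$. Also $d^{-r-\kappa}\lambda^{-2}\gtrsim d^{\,\rho-r-\kappa+(2-\ab)p}=d^{-\rho}$. So $\R\gtrsim d^{-\rho}$.

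Finally let $\rho=\ab r$ with $r=p+1$. For $\alpha\le2$, use \eqref{assouad} with $k=r$. For $\alpha>2$, \eqref{full} gives $\R+\tau\gtrsim d^{-2r}$ if $\lambda\ge d^{-r}$, and $\R\gtrsim d^{r-\kappa}\ge d^{-2r}$ if $\lambda<d^{-r}$.

(iii) For $\kappa\le2$ we have $\rho_\infty(2)=\kappa$, and the claim follows from $\R\gtrsim d^{-\kappa}$. Let $\kappa>2$, $\delta<1$ and $r=\lfloor(\kappa+1)/3\rfloor\ge1$. Then $2r<\kappa$ and $\rho_\infty(2)=\max\{2r,\kappa-r\}$. Let $X'$ consist of the first $m'=\min\{m,\lfloor d^{r-\delta/2}\rfloor\}$ centers. By \cite[Proposition 3]{GMMM}, $\mathbf E\|\mathbb G_r-I\|_{\rm op}\to0$ for at most $d^{r-\delta/2}$ independent uniform points. So, with probability tending to one, every $f=\sum_{x\in X'}w_x\phi_x$ satisfies
\begin{equation}\label{random}
 \|\mathcal P_rf\|^2=\hat\phi_r^2Z_r\,w^T\mathbb G_rw\gtrsim d^{-r}|w|^2 .
\end{equation}
We may assume $\R\le d^{-2r-\delta}$. Lemma~\ref{lem:shrink} with $Y=1$ then gives $b^2\lesssim d^{-2r-\delta}$ and $\lambda=o(d^{-r})$.

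If $X'=X$, the coefficients of $\bar f$ satisfy $\sum_xw_x\ge\hat\phi_0\sum_xw_x=\langle\bar f,1\rangle\ge1/2$. Then \eqref{random} yields $b^2\gtrsim d^{-r}/m\ge d^{-2r}$, a contradiction. Hence $m'\asymp d^{r-\delta/2}$. The kernel matrix of $X'$ has trace $m'$, so $\|f\|_\phi^2\le2|w|^2$ on a space of coefficient vectors of dimension at least $m'/2$. By \eqref{random}, at least $m'/2$ of the $\mu_i$ are $\gtrsim d^{-r}$. Lemma~\ref{lem:var} gives $\R\gtrsim d^{r-\kappa-\delta/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We write the constant function as a sum of squares of harmonics of one degree. Each harmonic that is well represented in $\mathcal H_X$ costs variance. Each of the others agrees on $X$ with a function of small native norm, and the following lemma makes the total contribution of these quadratically small.

\begin{lemma}\label{lem:algebra}
Assume \eqref{algebra}. If $f_1,\dots,f_s$ are orthogonal in $\mathcal N_\phi$, then $\sum_if_i^2\in\mathcal N_\phi$ and $\|\sum_if_i^2\|_\phi^2\le c_\phi\sum_i\|f_i\|_\phi^4$.
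\end{lemma}
\begin{proof}
The kernel $c_\phi\phi-\phi^2$ is positive semidefinite. For finitely supported weights $w$, Cauchy--Schwarz in $\mathcal N_\phi\otimes\mathcal N_\phi$ therefore gives
\[
 \Big|\sum_xw_x\sum_if_i(x)^2\Big|^2=\Big|\Big\langle\sum_if_i\otimes f_i,\sum_xw_x\phi_x\otimes\phi_x\Big\rangle\Big|^2\le c_\phi\sum_i\|f_i\|_\phi^4\,\Big\|\sum_xw_x\phi_x\Big\|_\phi^2 .
\]
The Riesz representation theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $\kappa\le2$ we have $\rho_3(3)=\kappa$, and we already know that $\R\gtrsim d^{-\kappa}$. Otherwise choose $r\ge1$ with $4r-2<\kappa\le4r+2$. From \eqref{rho},
\[
 \rho_3(3)=\max\{\kappa-r,\ \kappa/2+r\}.
\]
We may assume $\R\le\hat\phi_0^\alpha/4$. Let $\bar f,b,B$ be as in Lemma~\ref{lem:shrink} with $Y=1$. For $x\in X$, the function $h=\phi_x/\hat\phi_0$ satisfies $\|h\|_\phi\lesssim1$ and $\|h-1\|^2\lesssim1/d$. The minimality of $\bar f$ and \eqref{sampling} give $\lambda B^2\lesssim1/d+\tau+\lambda$. Using $\lambda\ge1/n$ and Lemma~\ref{lem:shrink}, we have
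\begin{equation}\label{B}
 b\lesssim\sqrt\R,\qquad\lambda B\lesssim\sqrt\R+\sqrt\tau,\qquad B^2\lesssim n/d .
\end{equation}

Choose a basis $Q_1,\dots,Q_{Z_r}$ of $\mathbb H_r$, orthonormal in $\mathcal N_\phi$, consisting of eigenvectors of $\mathcal P_r\pi\mathcal P_r$ with eigenvalues $s_1\ge s_2\ge\cdots$. Then the functions $\pi Q_i$ are orthogonal in $\mathcal N_\phi$, $\|\pi Q_i\|_\phi^2=s_i$, and $\pi Q_i=Q_i$ on $X$. On $\mathcal H_X$ we have $A\succeq\hat\phi_r\,\pi\mathcal P_r\pi$, and $\pi\mathcal P_r\pi$ has the same nonzero eigenvalues as $\mathcal P_r\pi\mathcal P_r$. Hence $\mu_i\ge\hat\phi_rs_i$. Let $I$ be the number of indices with $\hat\phi_rs_i\ge\max\{\lambda,\tau'\}$. Lemma~\ref{lem:var} yields
\begin{equation}\label{count}
 I\lesssim n\R,\qquad\sum_{i>I}(\hat\phi_rs_i)^2\lesssim\lambda^2n\R+d^r\tau^2 ,
\end{equation}
where the last term accounts for the indices with $\hat\phi_rs_i<\tau'$.

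Put $F_1=\sum_{i\le I}Q_i^2$ and $F_2=\sum_{i>I}(\pi Q_i)^2$. On $X$, the function $F_1+F_2$ equals $\sum_iQ_i^2$, which is the constant $\hat\phi_rZ_r\asymp1$. Since $\bar f\in\mathcal H_X$, the functional $\langle\bar f,\cdot\rangle_\phi$ depends only on values on $X$. As $b\le1/2$, we get
\begin{equation}\label{key}
 1\lesssim\hat\phi_rZ_r\langle\bar f,1\rangle_\phi=\langle1,F_1\rangle_\phi+\langle\bar f-1,F_1\rangle_\phi+\langle\bar f,F_2\rangle_\phi .
\end{equation}
The first term on the right is $I\hat\phi_r/\hat\phi_0\lesssim d^{-r}n\R$. Since $F_1\in\Pi_{2r}$, Lemma~\ref{lem:algebra} bounds the second by
\[
 \max_{l\le2r}\hat\phi_l^{-1/2}\;b\,\|F_1\|_\phi\lesssim d^rb\sqrt I\lesssim d^r\sqrt n\,\R .
\]
By Lemma~\ref{lem:algebra}, \eqref{count} and \eqref{B}, the third is at most
\[
 B\|F_2\|_\phi\lesssim Bd^r\big(\lambda\sqrt{n\R}+d^{r/2}\tau\big)\lesssim d^r\sqrt n\,\R+\tau\sqrt n\,\big(d^r+d^{(3r-1)/2}\big).
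\]
The last summand tends to zero, because $\tau\sqrt n\lesssim d^{-\kappa/2}\log d$ and $\kappa>4r-2\ge3r-1\ge2r$. So \eqref{key} gives $1\lesssim(d^{\kappa-r}+d^{\kappa/2+r})\R$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}
The lower bound comes from the next proposition, which makes no assumption on the positions of the centers or the size of the coefficients.

\begin{proposition}\label{prop:rank}
Let $0\le k<r$ and $|X|\le m\le Z_r/8$. Suppose that every unit vector of $\mathbb H_k$ is within $L^2$ distance $b\le1/2$ of $\mathcal H_X$. Then $b^2\gtrsim d^{3k-2r}/m$.
\end{proposition}
\begin{proof}
Let $\{Y_a\}$ and $\{F_j\}$ be $L^2$-orthonormal bases of $\mathbb H_k$ and $\mathbb H_{r-k}$, and put $Z=Z_kZ_{r-k}$. Choose $h_a=\sum_{x\in X}w_a(x)\phi_x$ with $\|h_a-Y_a\|\le b$. The $Z\times Z$ matrix
\[
 \mathbb M_{(a,j),(a',j')}=\langle h_a,F_jF_{j'}Y_{a'}\rangle_\phi=\sum_{x\in X}\big(w_a(x)F_j(x)\big)\big(Y_{a'}(x)F_{j'}(x)\big)
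\]
has rank at most $m$. Since $\sum_jF_j^2=Z_{r-k}$,
\[
 \tr\mathbb M=Z_{r-k}\,\hat\phi_k^{-1}\sum_a\langle h_a,Y_a\rangle\ge\tfrac12\hat\phi_k^{-1}Z .
\]
Write $\mathbb M=\hat\phi_k^{-1}\Gamma+\mathbb M'$, where $\Gamma$ is the $L^2$ Gram matrix of the products $Y_aF_j$, and $\mathbb M'$ is defined like $\mathbb M$ with $h_a-Y_a$ in place of $h_a$ in the inner product. Let $\mathbb Q$ be the orthogonal projection onto the range of $\mathbb M$. Then
\[
 \tr\mathbb M=\tr(\mathbb Q\mathbb M)\le\hat\phi_k^{-1}\tr(\mathbb Q\Gamma)+\sqrt m\,\|\mathbb M'\|_{\rm F}.
\]
The nonzero eigenvalues of $\Gamma$ are those of the integral operator with kernel $Z\,(P_kP_{r-k})(x\cdot x')$. In the notation of \eqref{linearize}, they are $Zt_i/Z_i$ with multiplicity $Z_i$, for $i\le r$. Since $t_r\to1$, we have $\tr(\mathbb Q\Gamma)\le Z(m/Z_r+1-t_r)\le Z/4$. Therefore
\begin{equation}\label{frob}
 m\|\mathbb M'\|_{\rm F}^2\gtrsim d^{2k}Z^2 .
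\end{equation}
Now put $g_a=\sum_{l\le2r-k}\hat\phi_l^{-1}\mathcal P_l(h_a-Y_a)$. The entries of $\mathbb M'$ are $\langle g_a,F_jF_{j'}Y_{a'}\rangle$, and $P_kP_{r-k}^2$ is a convex combination of $P_0,\dots,P_{2r-k}$. Hence
\begin{align*}
 \|\mathbb M'\|_{\rm F}^2&=Z_kZ_{r-k}^2\sum_a\iint g_a(x)g_a(x')\,(P_kP_{r-k}^2)(x\cdot x')\,d\omega(x)\,d\omega(x')\\
 &\le Z^2b^2\max_{l\le2r-k}\big(Z_l\hat\phi_l^2\big)^{-1}\lesssim Z^2b^2d^{2r-k}.
\end{align*}
Comparison with \eqref{frob} proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Choose $C_1$ and $c_1\le1$ so that $2(p+1)q^p\le m\le Z_{p+1}/8$ in the stated range. Let $K$ be the largest power of two with $2(p+1)Kq^p\le m$. Then $K\le q$ and $K\asymp m/d^p$, and Proposition~\ref{prop:approx} gives the upper bound in \eqref{approx}.

For the lower bound let $|X|\le m$. Some nonzero element of $\mathbb H_{p+1}$ is $L^2$-orthogonal to $\mathcal H_X$, so $\mathcal E_m\ge\hat\phi_{p+1}^\alpha\asymp d^{-\alpha(p+1)}$. Proposition~\ref{prop:rank} with $r=p+1$ gives, for each $k\le p$,
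\[
 \mathcal E_m\gtrsim d^{-\alpha k}\min\{1,\,d^{3k-2p-2}/m\}=d^{(3-\alpha)k-2p-2}/m .
\]
Taking $k=p$ if $\alpha\le3$ and $k=0$ otherwise proves \eqref{approx}.

For the last assertion, note that $\mathcal E_{|X|}\le\R(X,\lambda)$ and that $\mathcal E_m$ is nonincreasing in $m$. If $p\ge1$, then \eqref{approx} with $p-1$ in place of $p$ shows that $\mathcal E_m\gtrsim d^{-\ab p}$ for $m\le cd^p$, with some $c>0$. Since $\rho_3(\alpha)>\ab p$, this forces $|X|\gtrsim d^p$, a bound that is trivial for $p=0$. If $\theta>0$, then $\rho_3(\alpha)=\ab p+2+\theta$. By \eqref{approx}, either $|X|>c_1d^{p+1}$ or $\max\{|X|,C_1d^p\}\gtrsim d^{p+\theta}$. In both cases $|X|\gtrsim d^{p+\theta}$.
\end{proof}

\end{document}
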